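# Smooth Fixed-Depth Transformers Are Locally Additive at Random Masks: Approximating All Token-Pair Interactions in Near-Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention makes tokens interact, and these interactions are expensive to measure. Removing every pair among $n$ tokens takes about $n^2$ forward passes, or time $n^4$. We show that near-quadratic time suffices at a random mask. Our results cover softmax transformers of fixed depth with smooth activations, whose width, weight norms and smoothness constants are polylogarithmic in $n$. This permits almost hard attention. A random mask removes each token independently with probability $q\ge 1/\mathrm{polylog}\,n$ and keeps the positions of the others.

For every fixed order $k\ge2$, we prove that with high probability the absolute values of all interactions up to order $k$ sum to $\mathrm{polylog}\,n$. The effect of removing a further random $\delta$-fraction of the tokens is therefore additive up to an expected error of $\delta^2\,\mathrm{polylog}\,n$. We then give a white-box algorithm that approximates all these interactions with expected *total* absolute error $\varepsilon$. With high probability it takes $n^k\,\mathrm{poly}(\log n,1/\varepsilon)$ arithmetic steps, which is polylogarithmic per interaction. At the unmasked input, the same task needs time $n^{k+2-o(1)}$ under the randomized Strong Exponential Time Hypothesis. The results are asymptotic, and the exponents of the logarithms grow quickly with the depth and the order.

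## 1 Introduction

Predictions of transformers (Vaswani et al., 2017) are often explained by removing tokens and observing the output. LIME (Ribeiro et al., 2016) and SHAP (Lundberg & Lee, 2017) evaluate the model on randomly masked inputs and summarize the responses by one score per token. Such an explanation is an additive surrogate model. It has high *fidelity* if it predicts the effect of removals accurately.

Leemann et al. (2024) questioned this approach. They proved that transformers without positional embeddings cannot represent nontrivial additive models, because the softmax couples the tokens. Their surrogate, SLALOM, captures this coupling in the form of one attention head. Whether deep transformers are close to any simple surrogate remained open, and they list higher-order interpretability among the limitations of their work. Two questions follow. *How much interaction does a deep transformer contain, and what does it cost to find all of it?*

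Both questions are delicate when attention is sharp. A key that receives almost no attention can dominate after two other tokens are removed, and derivatives at the original input need not reveal this. Interactions can also be dense. If each of $n^2$ pairs contributes about $1/n^2$, the zero matrix has tiny entrywise error and still misses everything. We therefore measure the error summed over all interactions.

In this work, we answer both questions at random masks, which are the inputs that removal-based methods sample. Our main tool is the *attention envelope*: for each key, take the largest weight it receives under any removal of at most $k$ tokens, and add these weights up. The envelope can be of order $n$, but at a random mask it is polylogarithmic. One fixed distribution over keys per attention row then serves all of these removals at once.

Our contributions hold for fixed depth, fixed order $k\ge2$, and transformers with a polylogarithmic smoothness parameter (Section 3.3). The first three assume a masking rate $q\ge1/\mathrm{polylog}\,n$.

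1. We show that attention envelopes are polylogarithmic with high probability (Proposition 4.1).
2. We deduce that the total interaction up to order $k$ is polylogarithmic. The surrogate of order $k-1$ predicts the removal of a random $\delta$-fraction of tokens with expected error $\delta^k\,\mathrm{polylog}\,n$ (Theorem 4.2).
3. As our main result, we approximate all interactions up to order $k$, with expected total error $\varepsilon$, in $n^k\,\mathrm{poly}(\log n,1/\varepsilon)$ steps with high probability (Theorem 5.3). Up to polylogarithmic factors, the matrix of pair interactions costs as much as one attention matrix.
4. We show that the random mask is needed. At the unmasked input, the total interaction can be of order $n^k$, and enumeration is essentially optimal under the randomized Strong Exponential Time Hypothesis (SETH, Proposition 4.3).

## 2 Related Work

**Surrogates and interactions.** Leemann et al. (2024) show that transformers can represent SLALOM and that its parameters can be recovered from queries. Lopardo et al. (2024) analyze post-hoc explanations of one attention layer. Interaction indices extend attributions to sets of features (Grabisch & Roubens, 1999; Sundararajan et al., 2020; Bordt & von Luxburg, 2023). SPEX (Kang et al., 2025) finds interactions in long inputs by exploiting sparsity. We assume no sparsity, but we need access to the weights.

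**Derivative-based methods.** A gradient costs a constant number of evaluations (Baur & Strassen, 1983), whereas backpropagation builds a Hessian with one pass per row. Janizek et al. (2021) use Hessians to explain interactions. Kramár et al. (2024) observe that saturated attention misleads gradients, and they recompute the softmax to correct for it. Zhang & Wang (2026) give a second-order correction with an error bound for one component at a time. We know of no earlier near-quadratic algorithm with a total-error guarantee for all finite pair interactions of a deep transformer with sharp attention. Under SETH, attention itself already needs nearly quadratic time (Keles et al., 2023).

**Sensitivity of transformers.** Hahn (2020) bounds the effect of one token under soft attention by $O(1/n)$, with a constant exponential in the weight norms. This is uninformative once the scores reach order $\log n$. Hahn & Rofin (2024) and Haris et al. (2026) study sensitivity and noise stability further. Unique hard attention can be simulated by shallow circuits (Hao et al., 2022). Such circuits have low sensitivity and small Fourier mass at each low order (Linial et al., 1993; Boppana, 1997; Tal, 2017). Approximating a softmax network by a circuit does not transfer these bounds, since the approximation error is summed over $n^k$ interactions.

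**Techniques we build on.** We use the switching lemma of Håstad (1986), the Gumbel-max trick, and Lindeberg's replacement argument. The envelope is an instance of the total sensitivity of Langberg & Schulman (2010). Our sampler resembles neighbor sampling in graph networks (Hamilton et al., 2017) and sampled matrix multiplication (Cohen & Lewis, 1999).

## 3 Preliminaries

### 3.1 Inputs, removals and interactions

The input has removable tokens $[n]=\{1,\dots,n\}$, where $n\ge2$. A readout token $0$, which may stand anywhere in the sequence, is never removed. We write $F(S)\in\mathbb R$ for the output when the tokens in $S\subseteq[n]$ are kept. A *$q$-random mask* is a set $S$ that omits each token independently with probability $q\in(0,1]$.

Given $S$ and an order $k$, let $\mathcal B=\{T\subseteq S:|T|\le k\}$. For a function $f$ from $\mathcal B$ to a normed space, define
$$I_U(f)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}f(W),\qquad \|f\|_*=\sum_{U\in\mathcal B}\|I_U(f)\|.$$
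Möbius inversion gives $f(T)=\sum_{U\subseteq T}I_U(f)$.

Put $F_S(T)=F(S\setminus T)$. The *interactions at $S$* are the numbers $I_U(S):=I_U(F_S)$, defined by the same formula for every $U\subseteq S$. For example,
$$I_{\{i,j\}}(S)=F(S\setminus\{i,j\})-F(S\setminus\{i\})-F(S\setminus\{j\})+F(S).$$

### 3.2 The transformer architecture

The model has $L$ layers with $H$ heads each. Token $a$ has a state $y^l_a\in\mathbb R^d$ after layer $l$. The state $y_a^0$ is its embedding, including its position.

A *row* $r=(l,h,a)$ consists of a layer, a head and a query token. It has an arbitrary set $N_r\ni a$ of allowed keys and arbitrary positional biases $\beta_{rb}\in\mathbb R$. This covers encoders, causal decoders and sliding windows. The row computes
$$s_{rb}=\sigma_{rb}(y_a^{l-1},y_b^{l-1})+\beta_{rb},\qquad 
\alpha_{rb}=\frac{e^{s_{rb}}}{\sum_{c\text{ visible}}e^{s_{rc}}},\qquad 
o_r=\sum_{b\text{ visible}}\alpha_{rb}\,v_r(y_b^{l-1}),$$
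and $\alpha_{rb}=0$ if $b$ is not visible. Then
$$y_a^l=\mathrm{ffn}_l\big(y_a^{l-1},o_{(l,1,a)},\dots,o_{(l,H,a)}\big),\qquad F=\mathrm{cls}(y_0^L).$$
The map $\mathrm{ffn}_l$ includes projections, skip connections and normalization.

Our upper bounds hold for two kinds of removal.

- Under *hiding*, the visible keys of row $r$ are $N_r\cap(S\cup\{0,a\})$. Removed tokens still have states, but no other token sees them. Without positional information, this is the deletion studied by Leemann et al.
- Under *replacement*, all of $N_r$ is visible, and a removed token receives a baseline embedding such as `[MASK]`.

In both cases, the remaining tokens keep their positions.

### 3.3 Smoothness and cost

We fix $L$ and $k\ge2$. All constants, including the degrees hidden in $\mathrm{poly}(\cdot)$, depend only on $L$ and $k$. Vectors carry the Euclidean norm.

A map $\psi$ is *$M$-smooth* if it is $C^{k+2}$, satisfies $\|\psi(0)\|\le M$, and has derivatives of orders $1,\dots,k+2$ with operator norm at most $M$. For $\Lambda\ge2$, a transformer is *$\Lambda$-smooth* if

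- the maps $\sigma_{rb}$, $v_r$, $\mathrm{ffn}_l$ and $\mathrm{cls}$ are $\Lambda$-smooth, and
- $H$, the norms of all embeddings, $\sup|\sigma_{rb}|$ and $\sup\|v_r\|$ are at most $\Lambda$.

Standard models with GELU activations and stabilized layer normalization qualify. Their $\Lambda$ is polynomial in the weight norms, the width, $H$ and the inverse stabilizer. ReLU models do not qualify. A polylogarithmic $\Lambda$ already lets a row put all but $n^{-100}$ of its attention on one key chosen by content.

A *step* is one evaluation of any of the maps above, one exponential, one memory access, one random draw, or one exact arithmetic operation on numbers or vectors in $\mathbb R^d$. A forward pass takes $O(Hn^2)$ steps, so enumerating all interactions up to order $k$ takes $O(Hn^{k+2})$.

## 4 Analysis

### 4.1 Few keys compete for attention near a random mask

Define the *attention envelope*
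$$\mathcal E(S)=\max_r\ \sum_b\ \max_{T\in\mathcal B}\ \alpha_{rb}(S\setminus T).$$
It lies between $1$ and $n+1$. It is large when small removals can steer one row to many different keys.

**Proposition 4.1 (Envelopes are small at random masks).** *For a $\Lambda$-smooth transformer and a $q$-random mask $S$, with probability at least $1-n^{-k}$,*
$$\mathcal E(S)\le \mathrm{poly}(\Lambda)\,\big((\log n)^{2L+1}/q\big)^k.$$

*Proof sketch.* We approximate each softmax by an average of random hard selections. On a random subcube through $S$, every selection is computed by a shallow decision tree. Changing $k$ inputs reaches few leaves of such a tree, so few keys can be selected. Complete proofs of all results are in Appendix A. ∎

### 4.2 Transformers are locally additive at random masks

**Theorem 4.2 (Local additivity).** *There is $K=\mathrm{poly}(\Lambda,\log n,1/q)$ such that the following holds for every $\Lambda$-smooth transformer and a $q$-random mask $S$.*

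*(a) The sum $\sum_{U\in\mathcal B}|I_U(S)|$ is at most $K$, both in expectation and with probability at least $1-n^{-k}$.*

*(b) Let $T$ contain each token of $S$ independently with probability $\delta\le1/2$. Then*
$$\mathbb E_{S,T}\Big|F(S\setminus T)-\sum_{U\subseteq T,\ |U|<k}I_U(S)\Big|\le K\delta^k.$$

*Proof sketch.* Section 5 bounds the total interaction in terms of the envelope, which gives (a). Part (b) follows from a discrete Taylor formula whose remainder consists of interactions at other random masks. ∎

For $k=2$, the surrogate in (b) is additive. Its error is of second order in $\delta$, even when $n/\mathrm{polylog}\,n$ tokens are removed. This is consistent with Leemann et al., whose theorem concerns exact additivity on all sequences.

The normalization behind their theorem is essential for ours. An unnormalized head can count $|S|$. The smooth readout $\sin^2(\pi|S|/2)$ then computes parity, whose interactions of order $k$ all equal $\pm2^{k-1}$.

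### 4.3 The unmasked input can be exceptional

**Proposition 4.3 (Failure without a random mask).** *Consider removal by hiding at $S=[n]$, and transformers with $\Lambda,d\le\mathrm{poly}(\log n)$.*

*(a) For some two-layer transformers, $\Omega(n^k)$ interactions of order $k$ have absolute value $1$.*

*(b) Assume randomized SETH and let $\eta>0$. No algorithm running in time $O(n^{k+2-\eta})$ approximates the interactions of order $k$ of every four-layer transformer, with total error below $1/2$ and success probability at least $2/3$.*

*Proof sketch.* Each removed token releases a vector. The upper layers search for two further vectors that complete the $k$ released ones to an orthogonal tuple. ∎

## 5 A Local Surrogate Model for Deep Transformers

We seek a representation of $F_S$ that is exact for all removals of at most $k$ tokens, cheap to build, and decomposable into models of few tokens.

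### 5.1 Averaging networks

An *averaging network with parameter $M\ge2$* is a directed acyclic graph whose nodes are vector-valued functions on $\mathcal B$. There are three kinds of nodes.

1. A *table* is a stored function that depends on at most $M$ tokens and whose values have norm at most $M$.
2. A *smooth node* applies an $M$-smooth map, computable in $M$ steps, to at most $M$ children.
3. An *average* has the form $\sum_b\pi_bf_b$. It has at most $n+1$ children $f_b$, and its stored probability vector $\pi$ **does not depend on the removed set**.

SLALOM is a quotient of two averages. We will write every attention row in this way, with averaging weights taken from its envelope.

### 5.2 Theoretical properties of averaging networks

**Proposition 5.1 (Transformers are locally averaging networks).** *Given a $\Lambda$-smooth transformer, any mask $S$ and $\varepsilon\in(0,1]$, a deterministic algorithm takes $n^2\,\mathrm{poly}(\Lambda,\mathcal E(S),\log n,1/\varepsilon)$ steps and returns the following, with $M=\mathrm{poly}(\Lambda,\mathcal E(S),1/\varepsilon)$:*

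*(a) a table on at most $M$ tokens that is within $\varepsilon$ of $F_S(T)$ for every $T\in\mathcal B$;*

*(b) an averaging network of depth $O(L)$ and parameter $M$ whose root equals $F_S$ on $\mathcal B$.*

At a random mask, part (a) certifies the effect of *every* removal of up to $k$ tokens in near-quadratic time. It discards the many small interactions, which part (b) retains.

**Proposition 5.2 (Averaging networks are close to mixtures of small models).** *Let $f$ be a node of an averaging network of depth $O(L)$ and parameter $M$.*

*(a) We have $\|f\|_*\le\mathrm{poly}(M)$.*

*(b) For $\varepsilon\in(0,1]$ there is $P=\mathrm{poly}(M,\log n,1/\varepsilon)$ with the following property. In $P$ steps one can draw a random table $\hat f$ on at most $P$ tokens, together with its interactions, such that $\|\hat f\|_*\le P$ and $\|\mathbb E\hat f-f\|_*\le\varepsilon$.*

*Proof sketch.* The norm $\|\cdot\|_*$ is submultiplicative and stable under smooth maps. We replace each average by the mean of $m$ sampled children. The first-order error has mean zero, and the second-order error is $O(1/m)$ in this norm, however many interactions there are. ∎

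### 5.3 Computing all interactions

The algorithm builds the averaging network, draws independent tables from it, and averages their interactions.

**Theorem 5.3 (All interactions at polylogarithmic cost each).** *Fix $L$ and $k\ge2$. Given a $\Lambda$-smooth transformer, a mask $S$ and $\varepsilon\in(0,1]$, a randomized algorithm returns numbers $\hat I_U$ with*
$$\mathbb E\sum_{U\subseteq S,\ |U|\le k}\big|\hat I_U-I_U(S)\big|\le\varepsilon.$$
*If $S$ is a $q$-random mask, then with probability at least $1-n^{-k}$ over $S$ it takes*
$$n^k\,\mathrm{poly}(\Lambda,\log n,1/q,1/\varepsilon)\quad\text{steps.}$$

The error guarantee holds at every mask. Only the running time depends on the envelope.

**Complexity considerations.** The factor $n^k$ is necessary for an explicit list of interactions. One head with bias $\ln n$ on the readout token computes $|S|/(n+|S|)$, and a smooth readout turns this into $F(S)=(|S|/n)^k$. All interactions of order $k$ then equal $\pm k!/n^k$. For $|S|\ge n/3$, any list with a small constant total error has $\Omega(n^k)$ nonzero entries.

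### 5.4 Relating local interactions to Banzhaf indices

For $q=1/2$, the Banzhaf interaction index of $U$ is the expectation of $(-2)^{|U|}\mathbf 1[U\subseteq S]\,I_U(S)$. By Theorem 4.2(a), the absolute values of all these indices up to order $k$ sum to at most $2^kK$.

Let $\mathrm{sd}_U$ be the standard deviation of the random variable above. Averaging our estimates over $N$ independent masks gives all indices with expected total error at most $2^k\varepsilon+N^{-1/2}\sum_U\mathrm{sd}_U$. The second term is the usual Monte Carlo bound. Our algorithm lowers the cost per mask and leaves this term unchanged.

## 6 Discussion and Conclusion

We showed that a smooth transformer of fixed depth is additive to second order near a random mask, even when its attention is almost hard. Its interactions of any fixed order can be listed there at polylogarithmic cost each, with small total error. Under randomized SETH, this is faster by a factor of nearly $n^2$ than what is possible at the unmasked input.

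The results have limitations. The polynomial degrees grow quickly with depth and order, so the bounds give no useful numbers for deployed models, and we report no experiments. We assume exact arithmetic, smooth activations, and removals that preserve positions. We also do not control the variance across masks. Measuring attention envelopes in trained models is a natural next step, because Propositions 5.1 and 5.2 apply at any input where the envelope is small.

### Broader Impact Statement

This work is theoretical. Proposition 4.3 gives a reason for caution in audits: a model can be locally additive at almost all random masks and highly non-additive at the original input.

## A Proofs

### A.1 A perturbation bound

Put $\Gamma=12\Lambda^4$.

**Lemma A.1.** *Run the transformer at a fixed mask, and add an error of norm at most $\zeta$ to each attention output in layers $1,\dots,l$. Then every state after layer $l$ moves by at most $\zeta\Gamma^l$.*

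*Proof.* Suppose the states entering a layer move by at most $\xi$, and follow the segment between the old and new states. Scores move at speed at most $2\Lambda\xi$, and values at speed at most $\Lambda\xi$. Since
$$\dot o_r=\sum_b\alpha_{rb}\big(\dot v_b+(v_b-o_r)\dot s_{rb}\big),$$
each attention output moves by at most $5\Lambda^2\xi$. The next states move by at most
$$\Lambda\big(\xi+H(5\Lambda^2\xi+\zeta)\big)\le\tfrac12\Gamma\xi+\Lambda^2\zeta.$$
Induction on the layer proves the claim. ∎

### A.2 Proof of Proposition 4.1

We use Håstad's switching lemma in the following form. It is Lemma 1 of Thapen (2022), whose canonical tree halts at the first satisfied conjunction.

**Switching lemma.** *Take a list of conjunctions of at most $\omega$ literals each. Leave each variable free independently with probability $\rho<1/9$, and set the others uniformly. With probability at least $1-(9\rho\omega)^t$, the first satisfied conjunction is determined on the resulting subcube by a decision tree of depth at most $t$.*

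Let $R=LH(n+1)$ be the number of rows. Choose a positive integer $t=O(\log(n\Lambda))$ such that, with $m=\lceil t\Gamma^{2L}\rceil$,
$$R(m+1)2^{-t}\le(n+1)^{-k-1}.$$
Put $\omega=2LHmt+2$ and $\rho=1/(18\omega)$.

**Step 1: a network of hard selections.** Draw independent standard Gumbel variables $\gamma_{rjb}$ for all rows $r$, indices $j=0,\dots,m$ and keys $b$. The same variables are used at all masks.

Define states $\hat y$ layer by layer, starting from $\hat y^0=y^0$. Let $\hat s_{rb}$ be the scores computed from $\hat y^{l-1}$. The *winner* $b_{rj}$ is the visible key that maximizes $\hat s_{rb}+\gamma_{rjb}$, with ties broken by index. The *record* of $(r,j)$ is this key together with its value vector. We replace $o_r$ by the mean of the recorded values for $j=1,\dots,m$. The record with $j=0$ is not used by the network.

Fix a mask. Given the lower layers, the winners of a row are independent and have law $\mathrm{softmax}(\hat s_r)$. The mean of $m$ independent copies of a vector of norm at most $\Lambda$ has expected distance at most $\Lambda/\sqrt m$ from its expectation. By McDiarmid's inequality, this distance exceeds $3\Lambda\sqrt{t/m}$ with probability at most $e^{-t}$.

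Since $Re^{-t}\le1/2$, with probability at least $1/2$ we may apply Lemma A.1 with $\zeta=3\Lambda\Gamma^{-L}$. All scores are then within $6\Lambda^2/\Gamma\le1/2$ of the true ones. This event is independent of the variables with $j=0$. Hence, at every fixed mask $S'$,
$$\Pr_\gamma\,[b_{r0}(S')=b]\ \ge\ \frac{\alpha_{rb}(S')}{2e}\ \ge\ \frac{\alpha_{rb}(S')}{6}.\tag{1}$$

**Step 2: random subcubes through $S$.** Generate $S$ as follows. Put each token into $A_0$ independently with probability $2\min(q,1-q)$. Keep each token of $A_0$ with probability $1/2$. Keep all tokens outside $A_0$ if $q\le1/2$, and remove them otherwise. Then $S$ is a $q$-random mask.

For $l=1,\dots,L$, let $A_l$ contain each element of $A_{l-1}$ independently with probability $\rho$. Let $Q_l$ be the subcube of masks that agree with $S$ outside $A_l$. Two properties follow from the construction.

- Given $Q_0,\dots,Q_{l-1}$, the subcube $Q_l$ is a random restriction of $Q_{l-1}$ as in the switching lemma.
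- Given $S$, its tokens belong to $A_L$ independently, each with probability at least $q\rho^L$.

**Step 3: records become shallow trees.** Fix $\gamma$. Suppose that all records below layer $l$ have decision trees of depth at most $t$ on $Q_{l-1}$. A state $\hat y_a^{l-1}$ is determined by whether $a$ is kept and by at most $LHm$ such records. For a row $r=(l,h,a)$ and a key $b$, a tree of depth at most $\omega$ therefore determines the visibility, score and value of $b$.

Fix $j$. Over all $b$, list the leaves of these trees at which $b$ is visible. Order them by decreasing $\hat s_{rb}+\gamma_{rjb}$, breaking ties by $b$. Each mask satisfies exactly one leaf per visible key, so the first satisfied leaf determines the record of $(r,j)$. By the switching lemma, this record has a tree of depth at most $t$ on $Q_l$, except with probability $2^{-t}$.

Say that the construction *fails* if some record has no such tree on $Q_L$. By induction and a union bound, failure has probability at most $(n+1)^{-k-1}$. By Markov's inequality, with probability at least $1-n^{-k}$ the mask $S$ satisfies
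$$\Pr[\text{failure}\mid S]\le\frac1{n+1}.\tag{2}$$

**Step 4: counting winners.** Fix a mask $S$ satisfying (2) and a row $r$. For each key $b$, choose $T_b\in\mathcal B$ that maximizes $\alpha_{rb}(S\setminus T_b)$. Let $X$ count the keys $b$ with $T_b\subseteq A_L$ and $b_{r0}(S\setminus T_b)=b$. Since $A_L$ and $\gamma$ are independent given $S$, (1) gives
$$\mathbb E[X\mid S]\ge\tfrac16(q\rho^L)^k\sum_b\alpha_{rb}(S\setminus T_b).$$

Unless the construction fails, $b_{r0}$ has a tree of depth at most $t$ on $Q_L$. A path in this tree is determined by the depths at which its answers differ from $S$. The masks $S\setminus T$ with $T\subseteq A_L$ and $|T|\le k$ therefore reach at most $(t+1)^k$ leaves, so $X\le(t+1)^k$. As $X\le n+1$ always, (2) gives $\mathbb E[X\mid S]\le(t+1)^k+1$.

Both bounds hold for every row. Thus
$$\mathcal E(S)\le12\Big(\frac{t+1}{q\rho^L}\Big)^k,$$
and $(t+1)\rho^{-L}\le\mathrm{poly}(\Lambda)(\log n)^{2L+1}$. ∎

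### A.3 Proof of Proposition 5.1

Write $\mathcal E=\mathcal E(S)$, and regard all true states as functions of the removed set $T\in\mathcal B$. Put $\eta=\varepsilon2^{-k}\Gamma^{-L-2}$.

Layer by layer, we construct tables $\tilde y_a^l$ on at most $\nu_l$ tokens that are within $\varepsilon/\Gamma$ of $y_a^l$ on all of $\mathcal B$. The embeddings are exact tables, with $\nu_0=1$.

Fix a row $r=(l,h,a)$. For $b\in N_r$, define
$$\tilde\sigma_b=\sigma_{rb}(\tilde y_a^{l-1},\tilde y_b^{l-1}),\qquad \tilde v_b=v_r(\tilde y_b^{l-1}),\qquad w_b=\mathbf 1[b\text{ visible}]\,e^{\tilde\sigma_b+\beta_{rb}}.$$
These three functions depend only on a known set $J_b\subseteq S$ of at most $\nu:=2\nu_{l-1}+1$ tokens. Put $Z=\sum_bw_b$, which is positive because $a$ is visible. The approximate scores are within $1$ of the true ones, so
$$\sum_b\max_{T\in\mathcal B}\frac{w_b(T)}{Z(T)}\le e^2\mathcal E.\tag{3}$$

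**Step 1: finding the tokens that matter for the row.** Start with $J=\emptyset$. For $W\subseteq J$ and nonempty $V\subseteq S\setminus J$ with $|W\cup V|\le k$, define
$$\mu(W,V)=\frac1{Z(W)}\sum_{b:\,V\subseteq J_b}\big(w_b(W)+w_b(W\cup V)\big).$$
As long as some $\mu(W,V)$ exceeds $\eta$, add such a set $V$ to $J$.

To bound the number of rounds, put
$$\iota_i=\sum_{b:\,i\in J_b}\ \max_{T\in\mathcal B}\frac{w_b(T)}{Z(T)}.$$
By (3), $\sum_i\iota_i\le e^2\nu\mathcal E$.

Suppose that $\mu(W,V)>\eta$, and let $C=\{b:J_b\cap V\ne\emptyset\}$. The keys in $C$ have total weight at least $\eta Z(W)/2$ at $W$ or at $W\cup V$. The other keys have the same weights at both sets, with total at most $Z(W)$. At one of the two sets, $C$ therefore holds a share of at least $\eta/3$ of the total weight. This implies $\sum_{i\in V}\iota_i\ge\eta/3$.

The added sets are disjoint. Hence there are at most $23\nu\mathcal E/\eta$ rounds, and $|J|\le23k\nu\mathcal E/\eta$. In each round, all nonzero values of $\mu$ are found by listing the triples $(W,b,V)$ with $V\subseteq J_b$ and sorting them by $(W,V)$. This takes $n\,\mathrm{poly}(|J|+1,\nu,\log n)$ steps.

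**Step 2: the next tables.** Take the final $J$ and any $T\in\mathcal B$. Put $W=T\cap J$ and $V_b=(T\setminus J)\cap J_b$. If $V_b$ is empty, key $b$ has the same weight and value at $T$ as at $W$. Otherwise $w_b(T)=w_b(W\cup V_b)$. Grouping the keys by the at most $2^k$ possible sets $V_b$ gives
$$\sum_{b:\,V_b\ne\emptyset}\big(w_b(W)+w_b(T)\big)\le2^k\eta\,Z(W).$$
With $Y=\sum_bw_b\tilde v_b$, it follows that
$$\Big|\frac{Z(T)}{Z(W)}-1\Big|\le2^k\eta\le\frac12,\qquad\Big\|\frac{Y(T)}{Z(T)}-\frac{Y(W)}{Z(W)}\Big\|\le2^{k+1}\Lambda\eta.\tag{4}$$

Define the table $\tilde o_r(T)=Y(T\cap J)/Z(T\cap J)$. Obtain $\tilde y_a^l$ by applying $\mathrm{ffn}_l$ to $\tilde y_a^{l-1}$ and the $H$ tables $\tilde o_r$.

By (4), Lemma A.1 applies with $\zeta=2^{k+1}\Lambda\eta$. The new error is at most $\zeta\Gamma^L\le\varepsilon/\Gamma$, which continues the induction. Moreover,
$$\nu_l\le\nu_{l-1}+23kH(2\nu_{l-1}+1)\mathcal E/\eta,$$
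so $\nu_L\le\mathrm{poly}(\Lambda,\mathcal E,1/\varepsilon)$. The table $\mathrm{cls}(\tilde y_0^L)$ proves (a).

**Step 3: the exact network.** For the same row, compute
$$p_b=\max_{T\in\mathcal B}\frac{w_b(T)}{Z(T\cap J)}$$
by listing the subsets of $J\cup J_b$ of size at most $k$. By (3) and (4), $p:=\sum_bp_b\le12\mathcal E$. Discard the keys with $p_b=0$, and put
$$\pi_b=\frac{p_b}p,\qquad c_b(T)=\frac{w_b(T)}{\pi_b\,Z(T\cap J)}\in[0,p].$$
Both $c_b$ and $\tilde\sigma_b$ are tables with parameter $\mathrm{poly}(\Lambda,\mathcal E,1/\varepsilon)$. Using the *true* states of the previous layer, define
$$X_b=c_b\,\exp\!\big(\sigma_{rb}(y_a^{l-1},y_b^{l-1})-\tilde\sigma_b\big)\,\big(1,\ v_r(y_b^{l-1})\big).$$

The average $(z,u)=\sum_b\pi_bX_b$ consists of the true softmax denominator and numerator, both divided by $Z(T\cap J)$. Hence $o_r=u/z$ exactly.

On $\mathcal B$, the exponent in $X_b$ lies in $[-1,1]$. By (4), we also have $z\in[1/6,5]$ and $\|u\|\le5\Lambda$. Multiply the factor $c_b$, the exponential and the quotient by piecewise polynomial $C^{k+2}$ cutoffs that equal one on these ranges. No value on $\mathcal B$ changes, and both maps become $\mathrm{poly}(\Lambda,\mathcal E)$-smooth.

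Each layer thus contributes four levels: the nodes $X_b$, their average, the quotient, and $\mathrm{ffn}_l$. Adding $\mathrm{cls}$ proves (b). Each of the $LH(n+1)$ rows takes $n\,\mathrm{poly}(\Lambda,\mathcal E,\log n,1/\varepsilon)$ steps. The algorithm does not need to know $\mathcal E$, since $M$ can be read off from the tables and the numbers $p$. ∎

### A.4 Proof of Proposition 5.2

**Lemma A.2.** *Let $f$ and $g$ be functions on $\mathcal B$.*

1. *If $f$ depends on $\nu$ tokens and is bounded by $M$, then $\|f\|_*\le M(2\nu+1)^k$.*
2. *For any bilinear product of norm at most one, $\|fg\|_*\le\|f\|_*\|g\|_*$.*
3. *If $\psi$ is $C^k$ with derivatives of orders $1,\dots,k$ bounded by $M$, then*
$$\|\psi\circ f\|_*\le\|\psi(f(\emptyset))\|+Mk^k(1+\|f\|_*)^k.$$

*Proof.* For the first claim, only subsets $U$ of the $\nu$ tokens contribute, each at most $2^{|U|}M$. The second follows from
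$$I_U(fg)=\sum_{V\cup W=U}I_V(f)\,I_W(g).$$

For the third, fix a nonempty $U\in\mathcal B$. For $x\in[0,1]^U$, put $\bar f(x)=\sum_{V\subseteq U}I_V(f)\prod_{i\in V}x_i$. This function agrees with $f$ at the corners of the cube. Let $\partial_B$ denote the mixed derivative in the coordinates of $B$. The fundamental theorem of calculus and the chain rule give
$$I_U(\psi\circ f)=\int_{[0,1]^U}\ \sum_{\{B_1,\dots,B_j\}}D^j\psi(\bar f)\big[\partial_{B_1}\bar f,\dots,\partial_{B_j}\bar f\big]\,dx,$$
where the sum runs over the at most $k^k$ partitions of $U$.

On the cube, $\|\partial_B\bar f\|\le\sum_{B\subseteq V\subseteq U}\|I_V(f)\|$. Sets with $B_i\subseteq V_i\subseteq U$ have union $U$. Therefore
$$\|I_U(\psi\circ f)\|\le Mk^k\sum_{j=1}^k\ \sum_{V_1\cup\dots\cup V_j=U}\ \prod_{i=1}^j\|I_{V_i}(f)\|.$$
Each tuple $(V_1,\dots,V_j)$ determines $U$. Summing over $U$ gives at most $Mk^k\sum_{j=1}^k\|f\|_*^j$. ∎

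**Part (a).** We use induction on the height of the node. Tables are covered by Lemma A.2(1), and smooth nodes by Lemma A.2(3). The norm of an average is at most the largest norm of a child.

**Part (b).** We expand $f$ from the top. At each stage we hold an expression $\psi(f_1,\dots,f_j)$ whose arguments are nodes of the network. For some $M'\ge M$, it has $j\le M'$ arguments, and $\psi$ is $M'$-smooth and computable in $M'$ steps. Initially $\psi$ is the identity. Let $D_0$ be the depth of the network.

Consider one round. Let $\bar X$ be the concatenation of the arguments that are averages, and let $u$ collect the others. Draw one child of each of these averages according to its probability vector, and concatenate the children into a random function $X$. Then $\mathbb EX=\bar X$. By (a), the functions $X$, $\bar X$ and $u$ have norm $\|\cdot\|_*\le\mathrm{poly}(M')$.

Take independent copies $X_1,\dots,X_m$, and put
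$$\xi_i=\frac{X_i-\bar X}{m},\qquad G_i=\bar X+\xi_1+\dots+\xi_i.$$
Thus $G_0=\bar X$, and $G_m$ is the sample mean. Taylor's formula in the second argument gives, pointwise on $\mathcal B$,
$$\psi(u,G_i)-\psi(u,G_{i-1})=D\psi(u,G_{i-1})\,\xi_i+\int_0^1(1-\theta)\,D^2\psi(u,G_{i-1}+\theta\xi_i)[\xi_i,\xi_i]\,d\theta.$$

The first term has mean zero, because $\xi_i$ is centered and independent of $G_{i-1}$. In the second term, $G_{i-1}+\theta\xi_i$ is a convex combination of $\bar X,X_1,\dots,X_i$. Lemma A.2(3), applied to the $C^k$ map $D^2\psi$, bounds the norm $\|\cdot\|_*$ of the second derivative by $\mathrm{poly}(M')$. Lemma A.2(2) then bounds that of the integral by $\mathrm{poly}(M')/m^2$. Summing over $i$ yields
$$\big\|\mathbb E\,\psi(u,G_m)-\psi(u,\bar X)\big\|_*\le\frac{\mathrm{poly}(M')}m.$$

Choose $m=\mathrm{poly}(M')/\varepsilon$ so that this is at most $\varepsilon/D_0$, and replace $\bar X$ by $G_m$. Absorb the sample means into $\psi$. Also absorb the maps of those arguments that were smooth nodes at the start of the round. By the chain rule, the new expression has the same form, with parameter $\mathrm{poly}(M',1/\varepsilon)$. Every argument other than a table has been replaced by nodes of smaller height.

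After $D_0$ rounds, only tables remain. Call the resulting function $\hat f$. Each round has conditional bias at most $\varepsilon/D_0$, so $\|\mathbb E\hat f-f\|_*\le\varepsilon$.

The number of tokens on which $\hat f$ depends, its size $\sup\|\hat f\|$ and its evaluation cost are all $\mathrm{poly}(M,1/\varepsilon)$. Lemma A.2(1) bounds $\|\hat f\|_*$. Each draw takes $O(\log n)$ steps by binary search. We obtain the table and its interactions by listing the subsets of size at most $k$ of its tokens. ∎

### A.5 Proof of Theorem 5.3

Build the network of Proposition 5.1(b) with accuracy parameter $1$. Apply Proposition 5.2(b) with accuracy $\varepsilon/2$ to draw independent tables $\hat f_1,\dots,\hat f_N$. Return
$$\hat I_U=\frac1N\sum_{j=1}^NI_U(\hat f_j).$$

The total bias is at most $\varepsilon/2$. Since $\sum_UI_U(\hat f_j)^2\le\|\hat f_j\|_*^2\le P^2$, the Cauchy–Schwarz inequality gives
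$$\mathbb E\sum_{U\in\mathcal B}\big|\hat I_U-\mathbb E\hat I_U\big|\le\Big(|\mathcal B|\sum_{U\in\mathcal B}\mathrm{Var}\,\hat I_U\Big)^{1/2}\le P\sqrt{\frac{(n+1)^k}N}.$$
For $N=\lceil4P^2(n+1)^k/\varepsilon^2\rceil$, this is at most $\varepsilon/2$.

Each table is drawn and added to the output array in $O(P)$ steps. As $k\ge2$, the total cost is $n^k\,\mathrm{poly}(\Lambda,\mathcal E(S),\log n,1/\varepsilon)$. Proposition 4.1 completes the proof. ∎

### A.6 Proof of Theorem 4.2

**Part (a).** Propositions 5.1(b) and 5.2(a) give $\|F_S\|_*\le\mathrm{poly}(\Lambda,\mathcal E(S))$. The high-probability bound follows from Proposition 4.1.

At every mask, $|F|\le\mathrm{poly}(\Lambda)$, so Lemma A.2(1) gives $\|F_S\|_*\le(2n+1)^k\,\mathrm{poly}(\Lambda)$. The exceptional event has probability at most $n^{-k}$ and adds only $\mathrm{poly}(\Lambda)$ to the expectation. Call the resulting bound on the expectation $K_0$. It also holds for every masking rate larger than $q$.

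**Part (b).** Give the tokens independent uniform times $\tau_i\in[0,1]$. Put
$$T=\{i\in S:\tau_i\le\delta\},\qquad S_\theta=\{i\in S:\tau_i\ge\theta\}.$$
Each $S_\theta$ is a random mask of rate at least $q$.

For $U\subseteq T$ with $|U|=k$, let $\theta_U=\min_{i\in U}\tau_i$, and let $T_U$ consist of the tokens of $T$ with time below $\theta_U$. Almost surely, every subset of $T$ of size at least $k$ has a unique form $U\cup V$, where $U$ holds its $k$ latest tokens and $V\subseteq T_U$. Möbius inversion gives
$$\sum_{V\subseteq T_U}I_{U\cup V}(S)=I_U(S\setminus T_U)=I_U(S_{\theta_U}).$$
Consequently,
$$F(S\setminus T)-\sum_{U\subseteq T,\ |U|<k}I_U(S)=\sum_{U\subseteq T,\ |U|=k}I_U(S_{\theta_U}).\tag{5}$$

Fix a set $U\subseteq[n]$ of size $k$, and put
$$a_U(\theta)=\mathbb E\big[\mathbf 1[U\subseteq S]\,|I_U(S_\theta\cup U)|\big].$$
The variable inside this expectation is independent of the times of the tokens in $U$. On the event that these $k$ times are all at most $\delta$, their minimum has density $k(\delta-\theta)^{k-1}$. The expected absolute contribution of $U$ to (5) is therefore
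$$\int_0^\delta k(\delta-\theta)^{k-1}a_U(\theta)\,d\theta.$$
The same independence shows that
$$(1-\theta)^k\sum_Ua_U(\theta)=\mathbb E\sum_{U\subseteq S_\theta,\ |U|=k}|I_U(S_\theta)|\le K_0.$$
Since $\theta\le\delta\le1/2$, the expected absolute value of (5) is at most $2^kK_0\delta^k$. ∎

### A.7 Proof of Proposition 4.3

We use the following consequence of randomized SETH (Williams, 2005; see Vassilevska Williams, 2018). Take $k+2$ lists of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$. Call a tuple with one vector from each list *orthogonal* if its coordinatewise product is zero. For every $\eta>0$, no randomized algorithm decides in time $O(N^{k+2-\eta})$ whether an orthogonal tuple exists.

**A search head.** Let each token $b$ hold an eligibility bit $g_b$ and a Boolean payload, with $g_0=0$. Let the mismatch $\kappa_{ab}$ be an inner product of Boolean features of $a$ and $b$. Use the score
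$$\ln(9n)\,\big(g_b(2-2\kappa_{ab})+\mathbf 1[b=0]\big)$$
and the value $g_b\cdot(1,\text{payload})$.

The highest score is attained by the visible eligible keys with zero mismatch, or by token $0$ if there are none. All other keys together receive attention at most $1/9$. Apply to each output coordinate a smooth step function $\chi:\mathbb R\to[0,1]$ that is $0$ below $1/3$ and $1$ above $2/3$. The first coordinate then says exactly whether a match exists. If the match is unique, the other coordinates give its payload exactly.

**The transformer.** For each vector in the first $k$ lists, create a *carrier* token holding the vector and a *switch* token. The two share a binary identifier that no other pair has. Create one token for each vector in the last two lists, so that $n=(2k+2)N$. The four layers work as follows.

1. Each carrier searches for its switch, using the Hamming distance between identifiers as the mismatch. It becomes *flagged* if it finds none.
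2. For $j=1,\dots,k$, head $j$ of every token searches for a flagged carrier of list $j$ and reads its vector.
3. Each token of list $k+1$ searches for a token of list $k+2$ that completes an orthogonal tuple with its own vector and the $k$ vectors it has read. Its *success bit* is the product of this match indicator and the $k$ match indicators from layer 2.
4. The readout token searches for a token with success bit $1$ and outputs whether it finds one.

All maps can be written as polynomials of bounded degree, with polylogarithmically many terms, in the values of $\chi$ at the coordinates of their arguments. Hence $\Lambda,d\le\mathrm{poly}(\log n)$.

**Part (a).** Stop after layer 2, and output the match indicator of the first head. If $W$ consists of switches of the first list, then $F([n]\setminus W)=\mathbf 1[W\ne\emptyset]$. Every set $U$ of $k$ such switches therefore has $|I_U([n])|=1$. There are $\binom Nk=\Omega(n^k)$ such sets.

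**Part (b).** Let $|T|\le k$. Unless $T$ consists of exactly one switch from each of the first $k$ lists, some head in layer 2 finds no match, and the output is $0$. For such a set $T$, the output is $1$ exactly when the corresponding $k$ vectors extend to an orthogonal tuple.

It follows that $I_U([n])=F([n]\setminus U)\in\{0,1\}$ for all $|U|=k$. Some interaction equals $1$ exactly when an orthogonal tuple exists. An approximation with total error below $1/2$ would decide this in time $O(N^{k+2-\eta'})$, where $\eta'=\min(\eta,1)$, which contradicts randomized SETH. ∎
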